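\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{A short proof of stability for a class of nonlinear time-changed systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Q.~Wu on the system $\dd X=(AX+f(E_t,X))\,\dd E_t$, where $E_t$ is the inverse of a $\beta$-stable subordinator. If the eigenvalues of $A$ have negative real parts and $\|f(u,x)\|\le\|g(u)\|\|x\|$ with $g$ integrable, then every solution decays exponentially in the clock $E_t$ and all its moments of positive order tend to zero. The proof observes that a weighted squared norm of the solution is nonincreasing. It needs no Gronwall inequality, variation of constants, stochastic calculus or duality. The same computation proves Wu's theorem for a linear part running in natural time. Combined with It\^o's formula, it also proves Wu's mean-square theorem for time-changed Brownian noise, where $g$ is square integrable and the Brownian motion is independent of the clock.
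\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic question about a stable linear system is which nonlinear perturbations leave it stable. For ordinary differential equations, it is classical that exponential stability survives a perturbation of size at most $\|g(t)\|\|x\|$ with $g$ integrable, see \cite{Bellman}. Equations driven by semimartingales are treated in \cite{Mao1990}. Systems that run on a random clock, such as
\begin{equation}\label{general}
\dd X(t)=\rho(t,X(t))\,\dd t+\mu(E_t,X(t))\,\dd E_t+\delta(E_t,X(t))\,\dd B_{E_t},\qquad X(0)=x_0\in\mathbb R^n,
\end{equation}
are studied by Kobayashi \cite{Kobayashi}. In this paper $B$ is a standard Brownian motion and the clock is
\[
E_t=\inf\{s>0:U(s)>t\},
\]
where $U$ is a subordinator independent of $B$, with $\mathbb E\,e^{-sU(t)}=\exp(-ts^\beta)$ and $0<\beta<1$.

The main theorem of Wu \cite[Theorem 3.1]{Wu} carries the classical result over to this clock. It concerns the system $\dd X=(AX+f(E_t,X))\,\dd E_t$. If the spectrum of $A$ lies in the open left half-plane and $f$ has an integrable bound as above, the trivial solution is exponentially sample-path stable in the clock $E_t$ and $p$th moment asymptotically stable.

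Two proofs can be found in \cite{Wu}. The first develops a time-changed It\^o formula and a time-changed Gronwall inequality, and combines them with variation of constants and a bound on $e^{At}$. The second, indicated in \cite[Corollary 3.1 and Remark 3.2]{Wu}, is the shortest earlier argument known to us. It applies the duality theorem of \cite{Kobayashi} and then the classical result, whose usual proof again consists of a bound on $e^{At}$, variation of constants and Gronwall's inequality. Both proofs treat the moments through the Mittag-Leffler function.

Here these steps are replaced by one differentiation. In a norm $|\cdot|$ adapted to $A$, and for suitable $\lambda,c>0$, the quantity
\[
\exp\Big(2\lambda E_t-2c\int_0^{E_t}\|g(u)\|\,\dd u\Big)\,|X(t)|^2
\]
is nonincreasing along every path. The complete proof consists of Lemma~\ref{rules}, Lemma~\ref{inner} and the few lines following Theorem~\ref{main}. Changing the weight then gives the other two theorems of \cite{Wu}. One of these has both a $\dd t$ and a $\dd E_t$ term, so the duality theorem does not apply to it.

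The theorems are Wu's, and the method is Lyapunov's. The adapted norm is a textbook device, see \cite[Chapter 7]{HirschSmale}. Lyapunov criteria for scalar time-changed equations are given by Wu \cite{WuLyap} and by Nane and Ni \cite{NaneNi2017,NaneNi2018}. The closest precedent that we know for the weight is \cite[Example 4.2]{WuLyap}, where, following Mao, $|x|^\alpha$ is multiplied by the exponential of an integral up to $E_t$. That $E_t\to\infty$ is enough to make the moments decay is also used in \cite{NaneNi2017}. The contribution of this paper is only to show that these ideas give the three theorems directly, without the auxiliary theory.

\section{Preliminaries}

Almost surely $U$ is finite, strictly increasing and unbounded. After discarding a null set, every path of $E$ is therefore continuous and nondecreasing, with $E_0=0$ and $E_t\to\infty$. Integrals against $\dd E_t$ are Lebesgue--Stieltjes integrals taken path by path. They obey two standard rules, whose proofs are included for completeness.

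\begin{lem}\label{rules}
\begin{enumerate}
\item If $a$ and $b$ are continuous and of bounded variation on compact intervals, then $\dd(ab)=a\,\dd b+b\,\dd a$.
\item If $w(u)=w(0)+\int_0^u h(r)\,\dd r$ with $h$ Borel and locally integrable, then $\dd\,w(E_t)=h(E_t)\,\dd E_t$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Split the square $[0,t]^2$ along its diagonal, which is null for $\dd a\otimes\dd b$ by continuity. Fubini's theorem gives
\[
(a_t-a_0)(b_t-b_0)=\int_0^t(a_s-a_0)\,\dd b_s+\int_0^t(b_s-b_0)\,\dd a_s,
\]
which rearranges to the claim.

(2) For $0\le u\le E_t$, the set $\{s\in[0,t]:E_s\le u\}$ is an interval $[0,r]$ with $E_r=u$, so its $\dd E$-measure is $u$. Thus $E$ maps the measure $\dd E$ on $[0,t]$ to Lebesgue measure on $[0,E_t]$, and $\int_0^t h(E_s)\,\dd E_s=\int_0^{E_t}h(u)\,\dd u=w(E_t)-w(0)$.
\end{proof}

All coefficients are Borel functions, and those in Eq.~\eqref{general} vanish at $x=0$, so that $X\equiv0$ is a solution, called the trivial one. A solution is a continuous adapted process on $[0,\infty)$ that satisfies the integral form of the equation, with deterministic $x_0$. As in \cite{Wu}, existence is not at issue. The estimates below hold for every solution, and uniqueness is not assumed. The following notions are those of \cite[Definition 2.1]{Wu}.

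\begin{defn}\label{stability}
Let $p>0$. The trivial solution of Eq.~\eqref{general} is called
\begin{itemize}
\item[(1)] exponentially sample-path stable if $\|X(t)\|\le K\|x_0\|e^{-\lambda\nu(t)}$ almost surely, where $\nu\ge0$ may depend on the path and $\nu(t)\to\infty$;
\item[(2)] $p$th moment asymptotically stable if $\mathbb E\|X(t)\|^p\le K\|x_0\|^p\nu(t)$, where $\nu$ is deterministic and $\nu(t)\to0$;
\item[(3)] $p$th moment exponentially stable if $\mathbb E\|X(t)\|^p\le K\|x_0\|^pe^{-\lambda t}$.
\end{itemize}
Each bound is required for all $t\ge0$ and all solutions, with $\nu$ and the constants $K,\lambda>0$ independent of $x_0$.
\end{defn}

In (1), the proof of the main theorem in \cite{Wu} takes $\nu(t)=E_t$, and so does the proof below. Remark~\ref{random} explains why $\nu$ must be allowed to be random.

\medskip
\noindent\textbf{Notation:} The symbol $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm, and $\sigma(A)$ is the set of eigenvalues of $A$. The condition $\mathrm{Re}(\sigma(A))<0$ means that the number $\alpha:=-\max\mathrm{Re}(\sigma(A))$ is positive.

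\section{Stability analysis of the time-changed systems}

The assumption on the spectrum is used only through the following lemma.

\begin{lem}\label{inner}
Let $A$ be a real $n\times n$ matrix with $\mathrm{Re}(\sigma(A))<0$, and let $0<\lambda<\alpha$. There are an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^n$, with norm $|\cdot|$, and a constant $c$ such that
\begin{equation}\label{adapted}
\langle x,Ax\rangle\le-\lambda|x|^2,\qquad \|x\|\le|x|\le c\|x\|\qquad(x\in\mathbb R^n).
\end{equation}
\end{lem}

\begin{proof}
Put $A$ in upper triangular form over $\mathbb C$. Conjugating by $\mathrm{diag}(\varepsilon,\dots,\varepsilon^n)$ multiplies the $(i,j)$ entry by $\varepsilon^{j-i}$. For small $\varepsilon$ this gives $SAS^{-1}=\Lambda+N$, where $\Lambda$ is the diagonal matrix of eigenvalues and $\|N\|\le\alpha-\lambda$. Set $\langle x,y\rangle=\mathrm{Re}\,(Sx)^*(Sy)$. With $z=Sx$,
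\[
\langle x,Ax\rangle=\mathrm{Re}\,z^*(\Lambda+N)z\le(-\alpha+\|N\|)\|z\|^2\le-\lambda|x|^2 .
\]
Finally, multiply $S$ by a constant so that $\|Sx\|\ge\|x\|$ for all $x$, and take $c=\|S\|$.
\end{proof}

From now on $\lambda$, $c$ and the inner product are fixed as in Lemma~\ref{inner}. The first system is
\begin{equation}\label{first}
\dd X(t)=AX(t)\,\dd E_t+f(E_t,X(t))\,\dd E_t,\qquad X(0)=x_0 .
\end{equation}
The condition on $f:[0,\infty)\times\mathbb R^n\to\mathbb R^n$ is that, for a fixed Borel function $g$ and along every solution,
\begin{equation}\label{bound}
\|f(E_t,X(t))\|\le\|g(E_t)\|\,\|X(t)\|,\qquad t\ge0.
\end{equation}
This holds in particular if $\|f(u,x)\|\le\|g(u)\|\|x\|$ for all $u$ and $x$. Abbreviating $X=X(t)$ and $f=f(E_t,X(t))$, Eqs.~\eqref{adapted} and \eqref{bound} and the Cauchy--Schwarz inequality give
\begin{equation}\label{fbound}
|f|\le c\|g(E_t)\|\,|X|,\qquad \langle X,f\rangle\le c\|g(E_t)\|\,|X|^2 .
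\end{equation}

\begin{thm}[{\cite[Theorem 3.1]{Wu}}]\label{main}
Suppose that $\mathrm{Re}(\sigma(A))<0$ and that Eq.~\eqref{bound} holds with $\int_0^\infty\|g(u)\|\,\dd u<\infty$. Put $K=c\exp\big(c\int_0^\infty\|g(u)\|\,\dd u\big)$. Then every solution of Eq.~\eqref{first} satisfies, almost surely,
\begin{equation}\label{estimate}
\|X(t)\|\le K\|x_0\|e^{-\lambda E_t},\qquad t\ge0 .
\end{equation}
The trivial solution is exponentially sample-path stable, and it is $p$th moment asymptotically stable for every $p>0$.
\end{thm}

\begin{proof}
Let $w(u)=\exp\big(2\lambda u-2c\int_0^u\|g(r)\|\,\dd r\big)$, so that $w'=2(\lambda-c\|g\|)w$ almost everywhere. The paths of $X$ and $w(E)$ are continuous and of bounded variation on compact intervals. By Lemma~\ref{rules}, applied in coordinates,
\[
\dd\big(w(E_t)|X|^2\big)
=2w(E_t)\Big\{\big(\langle X,AX\rangle+\lambda|X|^2\big)+\big(\langle X,f\rangle-c\|g(E_t)\|\,|X|^2\big)\Big\}\,\dd E_t .
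\]
The two terms in braces are nonpositive by Eqs.~\eqref{adapted} and \eqref{fbound}. Hence $w(E_t)|X(t)|^2\le|x_0|^2$, and
\[
\|X(t)\|\le|X(t)|\le c\|x_0\|\exp\Big(-\lambda E_t+c\int_0^{E_t}\|g(u)\|\,\dd u\Big)\le K\|x_0\|e^{-\lambda E_t}.
\]
Since $E_t\to\infty$, this is exponential sample-path stability. It also gives
\[
\mathbb E\|X(t)\|^p\le K^p\|x_0\|^p\,\mathbb E\,e^{-p\lambda E_t},
\]
and $\mathbb E\,e^{-p\lambda E_t}\to0$ by bounded convergence.
\end{proof}

The proof of the main theorem is now complete. The next two remarks compare it with \cite{Wu} and are not used elsewhere.

\begin{rem}
No decay rate is lost. The argument in \cite{Wu} works for any $\lambda>0$ such that $e^{\lambda t}\|e^{At}\|$ is bounded on $[0,\infty)$. This means that either $\lambda<\alpha$, or $\lambda=\alpha$ and the Jordan blocks whose eigenvalue has real part $-\alpha$ all have size one. In the latter case Lemma~\ref{inner} remains true: start from the Jordan form and rescale only the other blocks. The function $\mathbb E\,e^{-p\lambda E_t}$ in the moment bound is the same as in \cite{Wu}, where it is written as a Mittag-Leffler function. The law of $E$ was not used above, so Theorem~\ref{main} holds for any continuous nondecreasing clock with $E_0=0$ and $E_t\to\infty$.
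\end{rem}

\begin{rem}\label{random}
Theorem~\ref{main} would be false if $K$, $\lambda$ and $\nu$ in Definition~\ref{stability}(1) all had to be deterministic. For $n=1$, $A=-1$ and $f=0$, a solution is $x_0e^{-E_t}$, and $\mathbb P(E_t\le1)\ge\mathbb P(U(1)>t)>0$ for every $t$.

A deterministic $\nu$ is possible if $K$ may be random. By Markov's inequality,
\[
\mathbb P(E_t\le s)\le\mathbb P(U(s)\ge t)\le 2\,\mathbb E\big(1-e^{-U(s)/t}\big)\le2st^{-\beta}.
\]
Take $s=t^\gamma$ with $0<\gamma<\beta$, and apply the Borel--Cantelli lemma along $t=2^j$. Almost surely $E_t\ge(t/2)^\gamma$ for all large $t$, so Eq.~\eqref{estimate} gives the bound with $\nu(t)=(t/2)^\gamma$ and a finite random $K$.
\end{rem}

In the second system the linear part runs in natural time, and only the perturbation follows the random clock:
\begin{equation}\label{second}
\dd X(t)=AX(t)\,\dd t+f(E_t,X(t))\,\dd E_t,\qquad X(0)=x_0 .
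\end{equation}

\begin{thm}[{\cite[Theorem 3.2]{Wu}}]
Suppose that $\mathrm{Re}(\sigma(A))<0$ and that Eq.~\eqref{bound} holds along the solutions of Eq.~\eqref{second}, with $\int_0^\infty\|g(u)\|\,\dd u<\infty$. With $K$ as in Theorem~\ref{main}, every solution satisfies, almost surely,
\[
\|X(t)\|\le K\|x_0\|e^{-\lambda t},\qquad t\ge0 .
\]
The trivial solution is exponentially sample-path stable, and it is $p$th moment exponentially stable for every $p>0$.
\end{thm}

\begin{proof}
Let $W_t=e^{2\lambda t}\exp\big(-2c\int_0^{E_t}\|g(r)\|\,\dd r\big)$. By Lemma~\ref{rules},
\[
\dd\big(W_t|X|^2\big)=2W_t\big(\langle X,AX\rangle+\lambda|X|^2\big)\,\dd t+2W_t\big(\langle X,f\rangle-c\|g(E_t)\|\,|X|^2\big)\,\dd E_t .
\]
The same two terms appear, and both are nonpositive. Thus $W_t|X(t)|^2\le|x_0|^2$, which gives the stated bound. That bound is deterministic, so its $p$th power bounds the $p$th moment.
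\end{proof}

The last system has a Brownian perturbation:
\begin{equation}\label{third}
\dd X(t)=AX(t)\,\dd E_t+f(E_t,X(t))\,\dd B_{E_t},\qquad X(0)=x_0 .
\end{equation}
Stochastic calculus is needed only here. As in \cite{Wu}, the filtration is $\mathcal G_t=\mathcal F_{E_t}$, where $(\mathcal F_t)$ is the usual augmentation of $\sigma(B_s:s\le t)\vee\sigma(E_s:s\ge0)$. The whole path of $E$ is then $\mathcal G_0$-measurable. Since $B$ and $E$ are independent, $B_{E_t}$ is a continuous $(\mathcal G_t)$-local martingale with quadratic variation $E_t$, see \cite{Kobayashi,Magdziarz}. The statement of \cite[Theorem 3.3]{Wu} refers to the system \eqref{second}, but its proof shows that Eq.~\eqref{third} is meant.

\begin{thm}[{\cite[Theorem 3.3]{Wu}}]
Suppose that $\mathrm{Re}(\sigma(A))<0$ and that Eq.~\eqref{bound} holds along the solutions of Eq.~\eqref{third}, with $\int_0^\infty\|g(u)\|^2\,\dd u<\infty$. Put $L=\exp\big(c^2\int_0^\infty\|g(u)\|^2\,\dd u\big)$. Then every solution satisfies
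\[
\mathbb E\|X(t)\|^2\le c^2L\|x_0\|^2\,\mathbb E\,e^{-2\lambda E_t},\qquad t\ge0 .
\]
The trivial solution is second moment asymptotically stable.
\end{thm}

\begin{proof}
Let $w(u)=\exp\big(2\lambda u-c^2\int_0^u\|g(r)\|^2\,\dd r\big)$. Lemma~\ref{rules}(2) and the ordinary It\^o formula for continuous semimartingales give
\[
\dd\big(w(E_t)|X|^2\big)=w(E_t)\Big\{2\big(\langle X,AX\rangle+\lambda|X|^2\big)+\big(|f|^2-c^2\|g(E_t)\|^2|X|^2\big)\Big\}\,\dd E_t+\dd M_t,
\]
where
\[
M_t=|x_0|^2+2\int_0^t w(E_s)\langle X(s),f(E_s,X(s))\rangle\,\dd B_{E_s}.
\]
The terms in braces are nonpositive by Eqs.~\eqref{adapted} and \eqref{fbound}, so $0\le w(E_t)|X(t)|^2\le M_t$. Being a nonnegative local martingale, $M$ is a supermartingale, and $\mathbb E(M_t\mid\mathcal G_0)\le|x_0|^2$. Since $E_t$ is $\mathcal G_0$-measurable and $1/w(u)\le Le^{-2\lambda u}$,
\[
\mathbb E\|X(t)\|^2\le L\,\mathbb E\big(e^{-2\lambda E_t}M_t\big)\le L|x_0|^2\,\mathbb E\,e^{-2\lambda E_t}\le c^2L\|x_0\|^2\,\mathbb E\,e^{-2\lambda E_t}.
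\]
The right-hand side tends to zero by bounded convergence.
\end{proof}

\end{document}
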